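\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\pa}{\operatorname{pa}}

\title{SpecPlan: The Optimal Throughput Margin of Draft-Tree Selection\\ When Cycles Are Not Independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Speculative decoding with an offloaded mixture-of-experts (MoE) target must
decide in each cycle which draft subtree is worth its expert transfers.
SpecFit maximizes the per-cycle ratio of tokens to time. Its distance from the
optimal throughput is bounded on the assumption that cycles are independent of
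one another and of earlier selections. In decoding, however, each selection
affects where the next cycle starts. We remove the assumption and determine
the best relative margin that a rule can guarantee from its candidate pools.
If verified subtrees have depth at most $D$ and pools have depth $H\ge D$, the
optimal worst-case margin over all monotone cycle times, including
expert-union times, is $D/(2H)+O((D/H)^{3/2})$. Attaining it requires
randomization. A simpler rule that reuses SpecFit's subtree search has margin
at most $D/(H+1)$, so it keeps more than half of the optimal throughput
without drafting deeper. We also find the exact worst case of the ratio rule:
a factor $(D+2)^2/(4(D+1))$ with independent cycles, and a factor $D+1$, the
whole speedup, without them.
\end{abstract}

\section{Introduction}

Speculative decoding lets a target model check a tree of drafted tokens in a
single forward pass \citep{leviathan2023,chen2023,li2024}. When the target is
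an MoE model whose experts reside in host memory, the time of that pass grows
with the set of experts that the tree touches. The decoder must therefore
weigh the tokens a subtree may commit against the time it takes.

Earlier work makes this choice in two ways. Per-cycle methods maximize the
ratio of committed tokens to time in the current cycle
\citep{zhang2026,cao2026,han2026}. Pricing methods charge time at the long-run
throughput, which is optimal when cycles are independent
\citep{dinkelbach1967,neely2021,liu2026}. The main guarantee of SpecFit
\citep[Proposition~1]{cao2026} connects the two: with independent cycles, the
ratio rule, which reads only the current pool, is within a computable margin
of the optimum.

Decoding cycles are not independent. A cycle starts at the first token that
the previous subtree failed to cover, so a selection changes the pools that
follow. Moreover, the known margin is expressed through the optimal rule
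itself, and it does not say whether another rule could do better with the same
information.

We propose SpecPlan, which plans several cycles inside the current pool and
ends the plan at a random boundary. We compare its throughput $\Theta$ with
the throughput $\lambda^\ast$ of the best rule that knows all future
probabilities and routes. The analysis uses three facts. A rule is a partition
of the prefix tree. Forcing a boundary costs at most one extra verification
where the text crosses it. Finally, among any $m$ optimal plans, every pair
can exchange continuations so that no verification is charged twice along a
text. The last fact is the new ingredient, and it halves the loss of the
classical random-shift method.

Our contributions are as follows.
\begin{itemize}
\item Without independence or stationarity, we show that the smallest
worst-case value of $\lambda^\ast/\Theta-1$ is $D/(2H)+O((D/H)^{3/2})$, where
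$D$ is the verification depth and $H$ the pool depth
(Theorem~\ref{thm:main}). The upper bound does not depend on the size limit,
the number of experts, or the spread of cycle times.
\item We give a simple rule with margin at most $D/(H+1)$ for every $H\ge D$.
It needs one subtree search per planned node (Proposition~\ref{prop:block}).
\item We determine the worst-case margin of the ratio rule exactly, both in
the model of \citet{cao2026} and with dependent cycles
(Proposition~\ref{prop:ratio}).
\end{itemize}

\section{Background}
\label{sec:background}

We recall the setting and the guarantee of \citet{cao2026}.

\paragraph{Verification with offloaded experts.}
A cycle begins with a root token $s$ and a pool of drafted descendants $v$
with path probabilities $p_v$. The selector picks an ancestor-closed set $S$
of at most $K$ draft nodes and depth at most $D$. We call $A=S\cup\{s\}$ a
\emph{batch}. Its expected reward and its time are modeled as
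\begin{equation}
R(A)=1+\sum_{v\in S}p_v,\qquad
T(A)=b_{|S|}+\beta\sum_{\ell}\Bigl|\bigcup_{v\in A}E_\ell(v)\Bigr|,
\label{eq:cost}
\end{equation}
where $E_\ell(v)$ is the set of experts that $v$ uses in layer $\ell$.

\paragraph{The ratio rule and its margin.}
The ratio rule selects a batch $\widehat A$ that attains
$\rho=\max_AR(A)/T(A)$. Suppose that the pools are i.i.d.\ and unaffected by
earlier selections. A rule then has throughput $\E[R]/\E[T]$, and the optimum
$\lambda^\ast$ is attained by the batch $A^\ast$ that maximizes
$R-\lambda^\ast T$ \citep{dinkelbach1967}. \citet{cao2026} prove that the
throughput $\Theta$ of the ratio rule satisfies
\begin{equation}
0\le\lambda^\ast-\Theta\le
\frac{\E[(\rho-\lambda^\ast)(T(A^\ast)-T(\widehat A))]}{\E[T(\widehat A)]}.
\label{eq:old}
\end{equation}
The right side is zero when $\rho$ is the same in all cycles.

\paragraph{Why the next root matters.}
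A batch that stops just before a branching point makes that point the next
root. The next batch must then pay for the experts of several branches, or
commit little. A batch that includes the branching point learns the branch
before paying for it. The independent model cannot express this difference.

\section{Method}
\label{sec:method}

Section~\ref{sec:model} models the dependence between cycles.
Section~\ref{sec:block} gives the block rule, the form of SpecPlan whose plans
end at a fixed depth. Section~\ref{sec:frontier} gives the frontier rule,
whose plans end at different depths on different branches.

\subsection{Selecting Subtrees across Cycles}
\label{sec:model}

An \emph{instance} has a finite rooted tree $\cT$ of prefixes and a random
text $X$. The text is a downward path from the root that may end at any node,
and its distribution is arbitrary. Write $P(v)=\Pr(v\in X)>0$, $|v|$ for the
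depth of $v$, and $\cT_v$ for the subtree at $v$. A batch is a connected node
set $A$, with highest node $\tp(A)$. Some batches are legal and have a time
$T(A)>0$. We assume the following.
\begin{itemize}
\item[(A1)] Single nodes are legal, and a legal batch extends at most $D$
levels below its top.
\item[(A2)] Every nonempty connected subset $A'$ of a legal batch $A$ is
legal, and $T(A')\le T(A)$.
\end{itemize}
The routes of a node depend only on its prefix. Hence depth and size limits
together with Equation~\ref{eq:cost} satisfy both assumptions whenever the
intercepts are nondecreasing. The RTX~4090 intercepts of \citet{cao2026} are
nondecreasing. Replacing their A100 intercepts by running maxima changes each
predicted time by less than 3.5\%.

A cycle with root $s$ verifies a legal batch $A$ with top $s$ and commits
$X\cap A$. The next node of $X$ becomes the root. A \emph{pool rule} of depth
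$H\ge D$ sees, at root $s$, the descendants at most $H$ levels below $s$,
their probabilities $p_v=P(v)/P(s)$, and the legal batches among these nodes
with their times. It may randomize and remember earlier pools. SpecFit's
setting is $H=D$.

In practice a drafter proposes only a few children of a node, and an
unproposed token always becomes a root. Such tokens split the tree into
separate instances whose times add. We restart the rule in each, so pools need
contain only proposed tokens.

If a rule has expected total time $C$, its throughput is $\Theta=\E|X|/C$. Let
$\lambda^\ast$ be the largest throughput of a rule that knows the entire
instance but not the realization of $X$. The \emph{margin} of a rule is
$\lambda^\ast/\Theta-1$, and the optimal margin is
\[
\mu(D,H)=\inf_{\text{pool rules}}\ \sup_{\text{instances}}
\bigl(\lambda^\ast/\Theta-1\bigr).
\]

\subsection{Planning a Block}
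\label{sec:block}

Give a legal batch the weight $c(A)=P(\tp(A))\,T(A)$. For a node set $Z$, let
$W(Z)$ be the least total weight of a partition of $Z$ into legal batches. The
optimal expected time is $W(\cT)$ (Lemma~\ref{lem:partition}).

The \emph{block rule} draws $\xi$ uniformly from $\{0,\dots,H\}$ and cuts
every edge that enters a depth congruent to $\xi$ modulo $H+1$. The resulting
components are the blocks, and each lies in the pool of its top. When the text
enters a block $Z$, the rule computes an optimal partition of $Z$ and follows
it until the text leaves $Z$. The partition comes from the bottom-up recursion
\begin{equation}
y_u=\min_{A\subseteq Z\text{ legal},\ \tp(A)=u}
\Bigl(P(u)\,T(A)-\sum_{v\in A\setminus\{u\}}y_v\Bigr),
\label{eq:dp}
\end{equation}
whose minimizer is the batch to verify at root $u$. Each step is SpecFit's
subtree search with a different score.

\begin{restatable}{proposition}{restateblock}
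\label{prop:block}
The block rule has margin at most $D/(H+1)$ on every instance, and at most $1$
for every fixed $\xi$. If legal batches have at most $K+1$ nodes and
$0<\delta<1$, a variant whose blocks have at most $H/\delta$ nodes has margin
at most $D/H+\ln(K+1)/\ln(1/\delta)$.
\end{restatable}

Thus any fixed positive margin is reached with blocks of size polynomial in
$K$ and $D$, whatever the vocabulary size. With Equation~\ref{eq:cost}, affine
intercepts, and no size limit, each step of Equation~\ref{eq:dp} is one
minimum cut.

\subsection{Randomizing the Frontier}
\label{sec:frontier}

The block rule truncates every batch at the boundary. The frontier rule lets
the last batch of a plan overshoot, and it randomizes the overshoot against
all possible futures.

For $z>|s|$, let $\cF_s(z)$ be the family of ancestor-closed subsets of
$\cT_s$ that contain every node of $\cT_s$ of depth less than $z$ and no node
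of depth $z+D$ or more. For $J\subseteq Q$, the price of forcing a boundary
after $J$ while covering $Q$ is
\[
\Delta(J,Q)=W(J)+W(Q\setminus J)-W(Q).
\]
Fix an integer $m\ge2$ with $B=H-(m+2)D\ge1$. The \emph{frontier rule} draws
$\xi$ uniformly from $\{0,\dots,B-1\}$ and works in phases. In a phase that
starts at $s$, let $z$ be the least integer above $|s|$ that is congruent to
$\xi$ modulo $B$, and let $z'=z+(m+1)D+1$. The rule computes a distribution
$\sigma$ on $\cF_s(z)$ that attains
\begin{equation}
\min_\sigma\ \max_{Q\in\cF_s(z')}\ \E_{J\sim\sigma}\,\Delta(J,Q).
\label{eq:game}
\end{equation}
It draws $J\sim\sigma$ and follows an optimal partition of $J$ until the text
leaves $J$. All nodes involved have depth at most $z+(m+2)D\le|s|+H$. Up to
the common factor $P(s)$, Equation~\ref{eq:game} is therefore a finite linear
program determined by the current pool.

\begin{restatable}{theorem}{restatemain}
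\label{thm:main}
Let $H\ge D\ge1$.
\begin{itemize}
\item[(a)] For every $m\ge2$ with $H>(m+2)D$, the frontier rule satisfies, on
every instance,
\[
0\le\frac{\lambda^\ast}{\Theta}-1\le
\frac{m+5}{m-1}\cdot\frac{D}{2\,(H-(m+2)D)}.
\]
\item[(b)] Every pool rule has margin at least $\frac{D}{2(H+2D+1)}$ on some
instance. Every deterministic pool rule has margin at least
$\bigl(1-\frac1{\lfloor\sqrt D\rfloor}\bigr)\frac{D+1}{H+2D+1}$ on some
instance. These instances have $K=D$ and constant cycle time.
\end{itemize}
Consequently, with an absolute implied constant,
\[
\mu(D,H)=\frac{D}{2H}+O\bigl((D/H)^{3/2}\bigr).
\]
\end{restatable}

The upper bound covers all monotone times, while the lower bound uses constant
time. To first order, expert-union costs therefore add nothing to the optimal
margin. When $D$ and $H/D$ are large, a deterministic rule loses at least
$2-o(1)$ times as much as the best randomized rule.
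Appendix~\ref{app:theory} gives the proofs.

\paragraph{Available information.}
Like Equation~\ref{eq:old}, these bounds concern modeled time. They do not
charge for planning or for drafting beyond depth $D$, and a generator that
prunes its pool differently at each root need not satisfy (A2). The block rule
tolerates estimation error. If the estimated weights in each block are within
a factor $\gamma$ of the true ones, up to a common scale, the chosen partition
has true weight at most $\gamma^2W(Z)$. Hence
$\lambda^\ast/\Theta\le\gamma^2(1+D/(H+1))$.

\section{Comparison with the Ratio Rule}
\label{sec:ratio}

To see whether planning is necessary, we compute the worst case of the ratio
rule. We assume that verifying the root alone takes the same time $t_0$ in
every cycle, as it does in Equation~\ref{eq:cost} under top-$k$ routing.

\begin{restatable}{proposition}{restateratio}
\label{prop:ratio}
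The supremum of the margin of the ratio rule is
\begin{itemize}
\item[(a)] $D$ in the model of Section~\ref{sec:model};
\item[(b)] $D^2/(4(D+1))$ in the independent model of
Section~\ref{sec:background}, when rewards lie in $[1,D+1]$ and no batch takes
less time than $t_0$.
\end{itemize}
Both values are approached with Equation~\ref{eq:cost}, one MoE layer, equal
intercepts, and any $K\ge D^2$.
\end{restatable}

In the instances for (a), the ratio rule lands on a branching point in every
cycle and runs at nearly autoregressive speed. All cycles but the last have
the same largest ratio, so Equation~\ref{eq:old} evaluated on those recorded
pools reports no loss. Independence is thus essential to that bound, and
removing it requires a different rule. Table~\ref{tab:margins} collects the
results.

\begin{table}[htbp]
\centering
\caption{Worst-case margin $\lambda^\ast/\Theta-1$.}
\label{tab:margins}
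\begin{tabular}{lll}
\toprule
Rule & Cycles & Margin\\
\midrule
Ratio rule & independent & $=D^2/(4(D+1))$\\
Ratio rule & dependent & $=D$\\
\midrule
Block rule & dependent & $\le D/(H+1)$\\
Frontier rule & dependent & $\le D/(2H)+O((D/H)^{3/2})$\\
Any pool rule & dependent & $\ge D/(2(H+2D+1))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\paragraph{Cost-aware draft selection.}
\citet{cao2026} is the closest work, and we take its cost model, subtree
search, and closure network from it. \citet{zhang2026} and \citet{han2026}
also optimize a per-cycle ratio. \citet{liu2026} price time at the long-run
rate for independent cycles, and \citet{neely2021} learns such a price in
general renewal systems. \citet{amankulov2026} solve an offline Bellman
recursion for MoE draft lengths along a known text, without an online rule.
\citet{zhao2026} show that drafters optimized round by round can be
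suboptimal because they shift later rounds. We know of no earlier throughput
guarantee for pool rules with dependent cycles and expert-dependent time.

\paragraph{Tree partitions.}
With constant time and only a size limit, computing $W(\cT)$ is the tree
layout problem, which \citet{gil1999} solve offline by dynamic programming.
Equation~\ref{eq:dp} is the same recursion with general weights.
\citet{alstrup2002} show that the greedy layout, which corresponds to the
ratio rule in that case, loses a factor between $\Omega(\log K/\log\log K)$
and $O(\log K)$. Their analysis groups nodes by relative probability, as our
small-block variant does. Per-step ratio heuristics also have poor worst cases
in lot sizing \citep{axsater1982}.

\paragraph{Planning with lookahead.}
The block rule applies the shifting technique of \citet{hochbaum1985}, which
\citet{lin2020} and \citet{christou2026} use for online problems with
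lookahead. Bounding a minimax loss by sampling from the adversary's own
distribution is also a known device; see \citet{bubeck2015}. What is new here
is the elimination argument of Lemma~\ref{lem:elim}, which yields the sharp
constant for arbitrary monotone times on trees, and the matching lower bound.

\section{Conclusion}

Draft-tree selection does not need independent cycles for a throughput
guarantee, but it does need to account for where each cycle ends. The ratio
rule can lose a factor $D+1$, planning inside the same pool loses less than a
factor of two, and the optimal margin with pools of depth $H$ is
asymptotically $D/(2H)$. The frontier rule settles this constant but is not
meant for deployment. Its linear program can be exponentially large, and its
bound improves on the block rule's only from about $H=60D$ on. The exact value
of $\mu(D,D)$ remains open.

\section*{AI use statement}
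An AI assistant produced the results and the text. The proofs have not been
machine-checked.

\section*{Reproducibility statement}
The paper reports no experiments. Appendix~\ref{app:theory} proves the theorem
and both propositions.

\appendix

\section{Planning Theory and Proofs}
\label{app:theory}

\subsection{Rules as Partitions}

All partitions below are into legal batches. A \emph{top} of a partition is
the top of one of its batches.

\begin{lemma}
\label{lem:partition}
The least expected total time is $W(\cT)$. A rule with expected total time $C$
has margin $C/W(\cT)-1$.
\end{lemma}

\begin{proof}
Fix the instance and the rule's coins. The history at root $s$ is then
determined by $s$, so the batches that the rule verifies on some text
partition $\cT$. A batch is verified exactly when its top lies on $X$, so the
expected time is the weight of the partition. Conversely, in any partition,
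the first node after the text leaves a batch is a top. Every partition
therefore defines a rule. Finally, $\E|X|$ does not depend on the rule.
\end{proof}

We fix an optimal partition $\Pi^\ast$ of $\cT$. Weights are additive, so any
subfamily of an optimal partition is an optimal partition of its own union.

\begin{lemma}
\label{lem:split}
Let $A$ be a legal batch.
\begin{itemize}
\item[(i)] Cutting the edges that enter the nodes of a set
$U\subseteq A\setminus\{\tp(A)\}$ splits $A$ into legal batches of total
weight at most $c(A)+T(A)\sum_{v\in U}P(v)$.
\item[(ii)] If $Z$ meets every downward path in consecutive nodes, the
components of $A\cap Z$ are legal and have total weight at most
$T(A)\Pr(X\cap A\cap Z\ne\emptyset)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (A2), every piece is legal and takes time at most $T(A)$. In (i), the tops
of the pieces are $\tp(A)$ and the nodes of $U$. In (ii), $X$ meets $A\cap Z$
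in consecutive nodes, so it meets at most one component. It meets a component
exactly when it contains that component's top.
\end{proof}

\subsection{The Block Rule}

\restateblock*

\begin{proof}
Cut the batches of $\Pi^\ast$ along the block boundaries. This partitions
every block, so the rule's expected time is at most the resulting weight. Each
level of a batch $A$ has total probability at most $P(\tp(A))$, and $A$ has at
most $D$ levels below its top. Each edge is cut with probability $1/(H+1)$, so
Lemma~\ref{lem:split}(i) bounds the mean increase for $A$ by $c(A)D/(H+1)$.
For fixed $\xi$, at most one level of $A$ is entered by cut edges, and the
increase is at most $c(A)$.

For the variant, let $\phi(v)=|v|/H+\ln P(v)/\ln\delta$, which increases along
downward paths. Draw $\xi$ uniformly from $[0,1)$. Cut the edge from the
parent $\pa(v)$ to $v$ when
$\lfloor\phi(v)+\xi\rfloor\ne\lfloor\phi(\pa(v))+\xi\rfloor$. A node $v$ in the
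block with top $s$ has $\phi(v)-\phi(s)<1$, so $|v|-|s|<H$ and
$P(v)>\delta P(s)$. The block thus has at most $H/\delta$ nodes. Both the
block and the next root lie in the pool of $s$, so the rule can track $\phi$.

The edge into $v$ is cut with probability at most $\phi(v)-\phi(\pa(v))$. Fix
$A\in\Pi^\ast$ and put $p_v=P(v)/P(\tp(A))$. Condition on $\tp(A)\in X$, and
let $L$ be the last node of $X$ in $A$. The mean increase for $A$, divided by
$c(A)$, is at most
\[
\sum_{v\in A\setminus\{\tp(A)\}}p_v\bigl(\phi(v)-\phi(\pa(v))\bigr)
=\E\bigl[\phi(L)-\phi(\tp(A))\bigr]
\le\frac DH+\frac{\E\ln(1/p_L)}{\ln(1/\delta)}.
\]
Since $p_v\ge\Pr(L=v)$, the last numerator is at most the entropy of $L$,
which is at most $\ln(K+1)$.
\end{proof}

\paragraph{Computing the plan.}
For $u\in Z$, define $y_u$ as $W(Z\cap\cT_u)$ minus the sum of
$W(Z\cap\cT_x)$ over the children $x$ of $u$. Then
$W(Z\cap\cT_u)=\sum_{v\in Z\cap\cT_u}y_v$. The best partition of $Z\cap\cT_u$
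with first batch $A$ has weight $c(A)+\sum_{v\in(Z\cap\cT_u)\setminus A}y_v$.
Minimizing over $A$ gives Equation~\ref{eq:dp}.

For $b_j=b_0+aj$ and no size limit, give each node $v$ of $Z$ that lies $1$ to
$D$ levels below $u$ the profit $y_v-aP(u)$. Give each layer--expert pair not
used by $u$ the profit $-\beta P(u)$. Let a node require its experts and its
parent, where $u$ and its experts are already present. Equation~\ref{eq:dp}
then asks for a most profitable set closed under these requirements, which one
minimum cut finds \citep{picard1976}.

\subsection{The Frontier Rule}

Let $\tau[a,b)$ be the total time of the batches of $\Pi^\ast$ whose top lies
on $X$ at a depth in $[a,b)$. This is a random variable.

Fix $s$ and $z>|s|$, and write $z_k=z+kD$, so that $z'=z_{m+1}+1$. For a
partition $\Pi$ of a set $Q\in\cF_s(z')$, let $\Pi[z]$ be the union of its
batches whose top has depth less than $z$. By (A1), $\Pi[z]\in\cF_s(z)$.

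\begin{lemma}[Elimination]
\label{lem:elim}
Let $Q_1,\dots,Q_m\in\cF_s(z')$, let $\Pi_i$ be an optimal partition of $Q_i$,
and let $J_i=\Pi_i[z]$. Then, summing over ordered pairs,
\[
\sum_{i\ne j}\Delta(J_i,Q_j)\le G(s,z):=
\E\Bigl[\mathbf 1_{s\in X}\sum_{k=1}^m\tau[z-D,\,z_{k+1})\Bigr].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: eliminate one plan per round.}
Along a downward path from $s$, run rounds $k=1,\dots,m$, with all $m$ indices
alive at first. Let $a_k$ be the first node of the path of depth at least
$z_k$ that is a top of $\Pi_i$ for some live $i$. The least such $i$ is
eliminated at $a_k$. If there is no such node, the process stops.

Every $Q_i$ contains all nodes of $\cT_s$ of depth at most $z_{m+1}$. By (A1),
any $D+1$ consecutive nodes of the path in $Q_i$ include a top of $\Pi_i$.
Hence $a_k$ exists if the path reaches depth $z_{k+1}$, and whenever it
exists,
\begin{equation}
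z_k\le|a_k|\le z_{k+1}.
\label{eq:round}
\end{equation}
In particular, the nodes $a_k$ occur in order, possibly with repetition. The
eliminations at a node depend only on the path to that node.

Let $Y_i$ be the set of $v\in\cT_s$ such that $i$ is not eliminated on the
path from $s$ to $v$, including $v$. This set is ancestor-closed in $\cT_s$.
It contains all nodes of $\cT_s$ of depth less than $z_1$ and none of depth
$z_{m+1}$ or more. Hence $J_j\subseteq Y_i\subseteq Q_j$ for all $i,j$. A path
leaves $Y_i$ only at a top of $\Pi_i$, so $Z_i=Y_i\setminus J_i$ is a union of
batches of $\Pi_i$. Since $\Pi_i$ is optimal, these batches have total weight
$W(Z_i)$.

\emph{Step 2: exchange continuations.}
Fix $i<j$ and let $Y=Y_i\cap Y_j$. Cut the batches of $\Pi_i$ and $\Pi_j$ along
all edges that leave $Y$ downward. The text leaves $Y$ at the node where the
first of $i,j$ is eliminated. That node is a top of the eliminated plan, so
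only a batch of the other plan can be cut there. Let $e_{ij}(X)$ be the time
of the batch cut there, or zero if the text crosses no such cut. By
Lemma~\ref{lem:split}(i), the pieces of both partitions have total weight at
most $W(Q_i)+W(Q_j)+\E[e_{ij}]$.

The pieces of $\Pi_i$ inside $Y$ and the pieces of $\Pi_j$ outside $Y$ form a
partition of $Q_j$ in which $J_i$ is a union of batches. Their weight is
therefore at least $W(J_i)+W(Q_j\setminus J_i)$. Likewise, the remaining
pieces have weight at least $W(J_j)+W(Q_i\setminus J_j)$. Thus
\begin{equation}
\Delta(J_i,Q_j)+\Delta(J_j,Q_i)\le\E[e_{ij}].
\label{eq:pair}
\end{equation}

\emph{Step 3: no batch is charged twice.}
Fix $X$, and charge each nonzero $e_{ij}(X)$ to the plan whose batch is cut.
Each round eliminates one index, so plan $i$ is charged at most once in each
round that it survives.

Suppose it is charged in round $k$ for the batch $A\in\Pi_i$. Then $a_k\in A$,
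and $\tp(A)$ lies on $X$ strictly above $a_k$. Since $i$ is alive, the
definition of $a_k$ forces $|\tp(A)|<z_k$. Also
$|\tp(A)|\ge|a_k|-D\ge z_{k-1}$. Different rounds therefore charge different
batches of $\Pi_i$. Moreover, $\tp(A)\in Y_i$ and $|\tp(A)|\ge z$, so
$A\subseteq Z_i$. The total charge to $i$ is thus at most the time of the
batches of $\Pi_i$ in $Z_i$ whose top lies on $X$. Taking expectations,
\begin{equation}
\sum_{i<j}\E[e_{ij}]\le\sum_{i=1}^mW(Z_i).
\label{eq:charge}
\end{equation}

\emph{Step 4: compare with $\Pi^\ast$.}
Each $Z_i$ is a difference of ancestor-closed subsets of $\cT_s$, so it meets
every downward path in consecutive nodes. Restricting $\Pi^\ast$ to $Z_i$ and
applying Lemma~\ref{lem:split}(ii) gives
\[
W(Z_i)\le\E\Bigl[\sum_{A\in\Pi^\ast}T(A)\,
\mathbf 1_{X\cap A\cap Z_i\ne\emptyset}\Bigr].
\]
The inner sum vanishes unless $s\in X$. Given such an $X$, list the indices in
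order of elimination, with those never eliminated last. If $i$ is $k$th in the
list, then $X\cap Z_i$ lies at depths in $[z,z_{k+1})$. This follows from
Equation~\ref{eq:round} if $a_k$ exists, and otherwise $X$ ends before depth
$z_{k+1}$. By (A1), the inner sum for $i$ is at most $\tau[z-D,z_{k+1})$. Each
$k$ is used by exactly one index, so $\sum_iW(Z_i)\le G(s,z)$. With
Equations~\ref{eq:pair} and~\ref{eq:charge}, this proves the lemma.
\end{proof}

\begin{lemma}
\label{lem:game}
The value of Equation~\ref{eq:game} is at most $G(s,z)/(m(m-1))$.
\end{lemma}

\begin{proof}
Fix an optimal partition $\Pi_Q$ of each $Q\in\cF_s(z')$. Let $\nu$ be any
distribution on $\cF_s(z')$, and apply Lemma~\ref{lem:elim} to $m$ independent
samples from $\nu$. The $m(m-1)$ terms have the same mean, so for independent
$Q,Q'\sim\nu$,
\[
\E\,\Delta(\Pi_{Q'}[z],Q)\le\frac{G(s,z)}{m(m-1)}.
\]
Every mixed strategy of the maximizer thus has a response with at most this
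loss. The minimax theorem for finite zero-sum games gives the claim.
\end{proof}

The partition $\Pi^\ast$ enters only this bound on the value. The rule does
not need to know it.

\restatemain*

\begin{proof}[Proof of (a)]
For $J\in\cF_s(z)$, let $g(s,J)=W(J)+W(\cT_s\setminus J)-W(\cT_s)$. Take an
optimal partition of $\cT_s$, and let $Q\in\cF_s(z')$ be the union of its
batches whose top has depth less than $z'$. Then $J\subseteq Q$, and
\[
W(\cT_s)=W(Q)+W(\cT_s\setminus Q),\qquad
W(\cT_s\setminus J)\le W(Q\setminus J)+W(\cT_s\setminus Q).
\]
Hence $g(s,J)\le\Delta(J,Q)$, for a set $Q$ that does not depend on $J$.

Fix $\xi$. For every node $s$, let $z(s)$ be the value of $z$ in a phase that
starts at $s$, and draw that phase's set $J_s$ in advance, independently over
$s$. Let $\mathcal S$ be the set of nodes at which a phase starts on some
text. Given the draws, the rule's expected time is
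$\sum_{s\in\mathcal S}W(J_s)$. The term $W(\cT_s\setminus J_s)$ is the sum of
$W(\cT_x)$ over the nodes $x$ at which the next phase can start. The sum
therefore telescopes:
\[
\sum_{s\in\mathcal S}W(J_s)-W(\cT)=\sum_{s\in\mathcal S}g(s,J_s).
\]
The event $s\in\mathcal S$ depends only on the draws at proper ancestors of
$s$. By Lemma~\ref{lem:game}, the right side has mean at most
$\E\sum_{s\in\mathcal S}G(s,z(s))/(m(m-1))$.

The phase after the one at $s$ starts at depth at least $z(s)$. Along any
text, each value of $z$ is thus used at most once. Averaging also over $\xi$,
the expected total time $C$ satisfies
\[
C-W(\cT)\le\frac1{m(m-1)}\sum_{k=1}^m
\E\sum_{z\equiv\xi\ (\mathrm{mod}\ B)}\tau[z-D,\,z+(k+1)D).
\]
The $k$th interval contains $(k+2)D$ integers. On average over $\xi$, each
depth is counted $(k+2)D/B$ times in the inner sum. The expected total time of
$\Pi^\ast$ is $W(\cT)$, and $\sum_{k=1}^m(k+2)=m(m+5)/2$. Hence
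\[
C-W(\cT)\le\frac{m+5}{m-1}\cdot\frac{D}{2B}\,W(\cT),
\]
and Lemma~\ref{lem:partition} gives (a).
\end{proof}

\begin{proof}[Proof of (b)]
Let $q=\lceil H/(D+1)\rceil$, so that $(q+1)(D+1)\le H+2D+1$. Take nonnegative
integers $t_1,\dots,t_r$ with $\sum_it_i\le D$. Attach $r$ paths, or legs, to
the root, where leg $i$ has $q(D+1)+t_i$ nodes. The text follows a uniformly
random leg to its end. Every batch of at most $D+1$ nodes is legal and takes
time $1$. This is Equation~\ref{eq:cost} with $K=D$, equal intercepts, and
identical routes.

Each leg has at least $H$ nodes, so the first pool does not depend on $t$.
Suppose the first batch takes $d_i$ nodes of leg $i$, where $\sum_id_i\le D$.
The rest of leg $i$ needs at least $q+\mathbf 1_{d_i<t_i}$ cycles. The choice
$d=t$ finishes in $q+1$ cycles in total. The margin is therefore at least
\[
\frac1{q+1}\cdot\frac1r\sum_{i=1}^r\Pr(d_i<t_i).
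\]

For a randomized rule, take $r=2$ and $t=(u,D-u)$, with $u$ uniform on
$\{0,\dots,D\}$. Given $d$, we have $\Pr(d_i<t_i)=(D-d_i)/(D+1)$. The average
over the two legs is at least $D/(2(D+1))$, so some fixed $u$ gives the first
bound.

For a deterministic rule, take $r=\lfloor\sqrt D\rfloor$. Set $t_i=0$ on one
leg with the largest $d_i$, and $t_i=d_i+1$ on the others. This is allowed,
because $\sum_it_i\le D(r-1)/r+(r-1)\le D$. The rule falls short on $r-1$
legs, which gives the second bound.
\end{proof}

Both lower bounds persist for arbitrarily long texts. Join successive copies
by unproposed tokens, and choose $t$ afresh in each copy.

\begin{proof}[Proof of the formula for $\mu$]
Let $w=H/D$. Part (b) gives $\mu\ge1/(2(w+3))=1/(2w)-O(w^{-2})$. For $w\ge16$,
part (a) with $m=\lfloor\sqrt w\rfloor$ gives $\mu\le(1+O(w^{-1/2}))/(2w)$.
For $w<16$, Proposition~\ref{prop:block} gives $\mu\le1=O(w^{-3/2})$.
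\end{proof}

\subsection{The Ratio Rule}

\restateratio*

\begin{proof}
Scale time so that $t_0=1$, and put $M=D+1$.

\emph{(a) Upper bound.}
Every partition satisfies $\sum_AP(\tp(A))R(A)=\E|X|$. The ratio rule has
$T(A)\le R(A)$, because the root alone has ratio $1$. Every legal batch has
$T(A)\ge1\ge R(A)/M$. Hence the ratio rule takes expected time at most
$\E|X|$, while $W(\cT)\ge\E|X|/M$.

\emph{(a) Tightness.}
Use one layer with $D+1$ experts, top-1 routing, $0<\beta<1$, and all
intercepts equal to $1-\beta$. The root is a fork. A fork has $D$ equally
likely legs, each a path of $D+1$ nodes that the text follows to its end. The
last node of a leg is again a fork, until $n$ legs have been traversed. All
nodes of a leg use one expert. The legs below a fork use the $D$ distinct
experts that the fork does not use.

A legal batch at a fork that touches $j$ legs takes time $1+\beta j$. Its
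reward is at most $1+j$, with equality exactly when it takes $D$ nodes of each
of these legs. Since $(1+j)/(1+\beta j)$ is strictly increasing, the ratio
rule takes $D$ nodes of every leg. Its next root is then the last node of a
leg, and its total time is $n(1+\beta D)+1$. Verifying the first fork alone
and then each leg as one batch takes time $n+1$. The quotient tends to $D+1$
as $n\to\infty$ and $\beta\to1$.

\emph{(b) Upper bound.}
Write $\lambda=\lambda^\ast$ and assume $\lambda>\Theta$. We have
$\rho\in[1,M]$. Also $\Theta>1$, since otherwise $\rho=1$ almost surely and
$\lambda=\Theta=1$. On $[1,M]$, define
\[
f(x)=\begin{cases}x-\lambda,&x\le\lambda,\\ M(x-\lambda)/x,&x>\lambda,\end{cases}
\qquad
h(x)=\begin{cases}M(x-\Theta)/x,&x<\Theta,\\ x-\Theta,&x\ge\Theta.\end{cases}
\]
Every batch has $R\le\rho T$, $R\le M$, and $T\ge1$, so
$R-\lambda T\le f(\rho)$. The ratio rule's batch has $R=\rho T$ and
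$1\le T\le M/\rho$, so $R-\Theta T\ge h(\rho)$. Taking expectations gives
$\E f(\rho)\ge0\ge\E h(\rho)$.

Let $\kappa=(\lambda-1)/(M(\Theta-1))$. Then $f\le\kappa h$ on $[1,\lambda]$.
On $[\Theta,\lambda]$ this follows from the signs, and on $[1,\Theta)$ it
holds because $x(\lambda-x)/(\Theta-x)$ is increasing. Since
$\E[f(\rho)-\kappa h(\rho)]\ge0$ and $\Pr(\rho\ge\lambda)>0$, some
$x\in[\lambda,M]$ has $f(x)\ge\kappa h(x)$. Here $x\ne\lambda$, as
$f(\lambda)=0<h(\lambda)$.

Put $a=(\Theta-1)/(x-\Theta)$ and $a'=(\lambda-1)/(x-\lambda)$. The inequality
$f(x)\ge\kappa h(x)$ reads $a'\le M^2a/x$. Moreover $\Theta=(1+xa)/(1+a)$, and
$\lambda=(1+xa')/(1+a')$ is increasing in $a'$. Using $x+M^2/x\ge2M$,
\[
\frac\lambda\Theta\le\frac{(1+M^2a)(1+a)}{(1+M^2a/x)(1+xa)}
\le\frac{(1+M^2a)(1+a)}{(1+Ma)^2}
=1+\frac{D^2a}{(1+Ma)^2}\le1+\frac{D^2}{4M}.
\]

\emph{(b) Tightness.}
Take two equally likely pools. One is the fork pool of (a). The other is a
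path of $D$ certain tokens that use the root's expert. The ratio rule takes
all $D$ levels of both, so $\Theta=2M/(2+\beta D)$. Taking only the root at
the fork, and the whole path otherwise, gives throughput $(D+2)/2$. As
$\beta\to1$, the quotient tends to $(D+2)^2/(4M)=1+D^2/(4M)$.
\end{proof}

\end{document}
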